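\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}{Algorithm}

\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\def\bA{{\boldsymbol{A}}}\def\bB{{\boldsymbol{B}}}\def\bC{{\boldsymbol{C}}}
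\def\one{{\mathbf{1}}}\def\bx{{\mathbf{x}}}\def\by{{\mathbf{y}}}\def\bz{{\mathbf{z}}}
\def\bu{{\mathbf{u}}}\def\bv{{\mathbf{v}}}\def\be{{\mathbf{e}}}\def\bg{{\mathbf{g}}}
\def\bp{{\mathbf{p}}}\def\bq{{\mathbf{q}}}\def\br{{\mathbf{r}}}
\def\bet{{\boldsymbol{\eta}}}\def\bpi{{\boldsymbol{\pi}}}

\begin{document}

\title{\bfseries Continuity and instability of the solutions selected by splitting methods for monotone inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A splitting method applied to a monotone inclusion with many solutions selects one of them. We determine how this choice depends on the starting point when forward steps are taken on a nonlinear monotone Lipschitz operator. For the general approach of Dao, Tam, and Truong, and for Tseng's method, the dependence is continuous in norm but admits no modulus of continuity: for all admissible constant parameters, there are problems in $\R^6$ on which arbitrarily close starting points in the unit ball lead to solutions a fixed distance apart. For every consistent and strongly stable explicit method with constant coefficients, whatever its lifting and number of evaluations, a perturbation of size $\delta$ can move the selected solution by order $1/\sqrt{\log(1/\delta)}$. This order is optimal, and the reflected-forward-backward algorithm attains it. In particular, each of these methods fails to be nonexpansive in every equivalent norm.
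\end{abstract}

\noindent{\bf Mathematics Subject Classification (MSC 2020):} 47H05, 47H09, 47J25, 65K10.

\section{Introduction}

Let $\HH$ be a real Hilbert space. This paper concerns splitting methods for the problem
\begin{align}\label{prob}
\text{find } x\in\HH \ \text{ such that }\ 0\in\sum_{i=1}^nA_ix+\sum_{k=1}^rB_kx+\sum_{j=1}^pC_jx,
\end{align}
in which the $A_i$ are maximally monotone, the $B_k$ are monotone and Lipschitz continuous, and the $C_j$ are cocoercive. Such a method iterates an operator $T$, and the weak limit of the iterates encodes a solution. When solutions are not unique, one wants to know which is selected, and whether the selection survives a small error in the starting point.

For $r=0$, the standard methods have an averaged operator $T$ \cite{BC17,DTTa}, so the limit is a nonexpansive function of the starting point. For linear problems it is the projection onto $\Fix T$ \cite{ABCL,BMSW}. Operators that are merely monotone and Lipschitz require a correction of the forward step, as in the extragradient \cite{Kor}, forward-backward-forward \cite{Tse}, forward-reflected-backward \cite{MT20}, and reflected-forward-backward \cite{CV21,Mal15} algorithms. Dao, Tam, and Truong \cite{DTTb} study a general approach of this kind for \eqref{prob}. Their operator is averaged when the $B_k$ are linear, and they identify the limit when all operators are linear. For nonlinear $B_k$ they obtain only quasiaveragedness, which does not compare two arbitrary runs. This raises two questions. How does the limit depend on the starting point in the nonlinear case? Could a better design restore averagedness?

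The closest results that we know concern one step or a finite horizon. Contractivity of Runge--Kutta methods under cocoercivity was studied by Dahlquist and Jeltsch \cite{DJ}. Sanz-Serna and Zygalakis \cite{SZ} showed that one step of Runge's method can be expansive on a convex gradient, and Gorbunov, Loizou, and Gidel \cite{GLG} showed that the extragradient operator can fail to be cocoercive. Upper bounds on the distance between two extragradient runs appear in \cite{BG} and \cite[Section~4]{ZYKH}. These bounds deteriorate with the number of iterations and give no information on the limit. In convex minimization, Attia and Koren \cite{AK} proved that Nesterov's method is exponentially unstable. Their idea of amplifying a perturbation repeatedly along a run is also present in our Section~\ref{s:opt}.

We prove the following results.
\begin{enumerate}
\item For the approach of \cite{DTTb} and for Tseng's method, the selected solution depends continuously on the starting point, even when convergence is only weak, see Theorem~\ref{t:cont}. It has no modulus of continuity, for any admissible coefficient matrices, stepsize, and constant relaxation, see Theorem~\ref{t:nomod}. This already happens in $\R^6$ with linear $A_i$ and a single nonlinear operator.
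\item No consistent and strongly stable explicit method with constant coefficients has a modulus of smaller order than $1/\sqrt{\log(1/\delta)}$, see Theorem~\ref{t:lower}. Hence none of them is averaged, in any equivalent norm, see Corollary~\ref{c:avg}.
\item The order $1/\sqrt{\log(1/\delta)}$ is attained, see Theorem~\ref{t:upper}. Thus, for the best methods, fixing the selected solution up to $\eps$ requires $\Theta(\eps^{-2})$ correct digits of the starting point in the worst case.
\end{enumerate}

Section~\ref{s:pre} collects notation and an elementary estimate. Section~\ref{s:gen} treats the general approach and Tseng's method. Section~\ref{s:opt} determines the optimal modulus.

\section{Preliminaries}\label{s:pre}

We follow \cite{BC17} for the terminology of monotone operators and write $J_A:=(\Id+A)^{-1}$. Real matrices act on powers of $\HH$ through the Kronecker product with $\Id$. Bold letters $\bA,\bB,\bC$ denote operators applied componentwise, $\one$ is the vector of ones, and $t_+:=\max\{t,0\}$. A \emph{run} is a sequence generated by an algorithm. When two runs are compared, a hat denotes the difference of corresponding quantities. The letters $c$ and $C$, without subscripts, are positive constants that may change from line to line.

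We regard $\C$ as $\R^2$, so that multiplication by $a$ is monotone if and only if $\Re a\geq0$. Let $\mathsf d$ be the squared distance to the cone $\{(y,\sigma)\in\C\times\R:|y|\le\sigma\}$. This function is convex, and its gradient is $2$-Lipschitz, positively homogeneous, and zero on the cone. Moreover,
\begin{align}\label{e:cone}
\nabla\mathsf d(y,\sigma)=(|y|-\sigma)\Big(\frac y{|y|},-1\Big)\ \text{ if } |y|>|\sigma|,
\qquad -\partial_\sigma\mathsf d(y,\sigma)\geq(|y|-\sigma)_+\ \text{ everywhere}.
\end{align}

The next lemma is a special case of known estimates for enlargements of monotone operators \cite{BSS,MS10}.

\begin{lemma}[Midpoint estimate]\label{l:mid}
Let $B\colon\HH\to\HH$ be monotone and $\ell$-Lipschitz with $\ell>0$. Then, for all $u,w\in\HH$,
\[
\big\|Bu+Bw-2B(\tfrac{u+w}2)\big\|^2\le4\ell\scal{Bu-Bw}{u-w}.
\]
\end{lemma}
\begin{proof}
Put $m=\frac12(u+w)$, $b=\frac12(Bu+Bw)$, and $g=\scal{Bu-Bw}{u-w}$. Averaging the monotonicity inequalities for $(u,y)$ and $(w,y)$ gives $\scal{b-By}{y-m}\le g/4$. Hence $\scal{b-Bm}{y-m}\le g/4+\ell\|y-m\|^2$. Take $y=m+(b-Bm)/(2\ell)$.
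\end{proof}

\section{A general splitting approach and its limit map}\label{s:gen}

Let $r\geq1$, let $B_k$ be $\ell_k$-Lipschitz, and let $C_j$ be $1/\beta_j$-cocoercive, where $\ell_k,\beta_j>0$. Let $D$ be a diagonal $n\times n$ matrix with positive diagonal, and let $M\in\R^{n\times m}$, $N\in\R^{n\times n}$, $P,Q,R^\top\in\R^{n\times r}$, and $H,K^\top\in\R^{n\times p}$. Set
\begin{align*}
\Phi&:=(P-Q)\bB R+Q\bB P^\top+H\bC K,\qquad \Omega:=2D-N-N^\top-MM^\top,\\
\Upsilon&:=(P-R^\top)\diag(\ell)(P^\top-R)+(P-Q)\diag(\ell)(P-Q)^\top+\tfrac12(H-K^\top)\diag(\beta)(H^\top-K).
\end{align*}
The following conditions are those of \cite[Assumptions~3.1--3.3]{DTTb}.

\begin{assumption}[Coefficients]\label{a:coef}
\begin{enumerate}[(i)]
\item $\ker M^\top=\R\one$, $\one^\top(D-N)\one=0$, $P^\top\one=Q^\top\one=R\one=\one$, and $H^\top\one=K\one=\one$.
\item\label{a:expl} $N_{il}=(P_{ik}-Q_{ik})R_{kl}=Q_{ik}P_{lk}=H_{ij}K_{jl}=0$ for all $j,k$ and $l\geq i$.
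\item\label{a:psd} $\gamma>0$, $\alpha\in[0,1)$, and $\Omega+\alpha MM^\top-\gamma\Upsilon\succeq0$.
\end{enumerate}
\end{assumption}

\begin{algorithm}[\cite{DTTb}]\label{alg:gen}
Under Assumption~\ref{a:coef}, fix $\lambda\in(0,1-\alpha)$. Iterate $T\bz:=\bz-\lambda M^\top\bx$ on $\HH^m$, where $\bx=S\bz$ is the unique solution of the triangular system
\begin{align}\label{e:S}
M\bz-(D-N)\bx\in\gamma(\bA+\Phi)\bx.
\end{align}
\end{algorithm}

\begin{algorithm}[\cite{Tse}]\label{alg:tseng}
For $n=r=1$ and $p=0$, fix $\gamma\in(0,1/\ell_1)$. Iterate $T\bz:=v+\gamma(B_1\bz-B_1v)$ on $\HH$, where $v=J_{\gamma A_1}(\bz-\gamma B_1\bz)$.
\end{algorithm}

In both cases $T$ is Lipschitz, with a constant that depends only on the parameters, and the same is true of $S$. Suppose that \eqref{prob} has a solution. We use three facts from \cite[Lemmas~3.6 and 3.7, Theorem~3.8]{DTTb} and \cite{Tse}.
\begin{itemize}
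\item $\Fix T\neq\varnothing$ and $\|T\bz-\bz^*\|^2+c\|\bz-T\bz\|^2\le\|\bz-\bz^*\|^2$ for all $\bz$ and all $\bz^*\in\Fix T$.
\item $T^t\bz$ converges weakly to a point $\Pi\bz\in\Fix T$. This point determines a solution $\bar x(\bz)$, given by $S\Pi\bz=\one\bar x(\bz)$ for Algorithm~\ref{alg:gen} and by $\bar x(\bz)=\Pi\bz$ for Algorithm~\ref{alg:tseng}.
\item $T$ is nonexpansive if the $B_k$ are linear. For Algorithm~\ref{alg:tseng}, this follows from \eqref{e:tseng} below.
\end{itemize}
We call $\bar x(\bz)$ the \emph{selected solution}.

\begin{theorem}[Continuity]\label{t:cont}
For Algorithms~\ref{alg:gen} and \ref{alg:tseng}, there is a constant $C$ such that, for all $\bz,\bz'$,
\begin{align}\label{e:oneside}
\|T\bz-T\bz'\|^2\le\|\bz-\bz'\|^2+C\|\bz-T\bz\|^2.
\end{align}
If \eqref{prob} has a solution, then the family $(T^t)_{t\in\mathbb N}$ is equicontinuous at every point, and $\Pi$ and $\bar x$ are norm-to-norm continuous.
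\end{theorem}
\begin{proof}
For Algorithm~\ref{alg:gen}, put $\bu=R\bx$, $\bv=P^\top\bx$, and $\be=\bB\bu-\bB\bv$. Then $\Phi\bx=P\bB\bv+(P-Q)\be+H\bC K\bx$ and
\[
\|\hat e_k\|\le\ell_k(\|u_k-v_k\|+\|u'_k-v'_k\|)\le\ell_k(\|\hat u_k-\hat v_k\|+2\|u_k-v_k\|).
\]
Monotonicity of $\bB$, cocoercivity of the $C_j$, and Young's inequality yield
\[
\scal{\hat\bx}{\Phi\bx-\Phi\bx'}\geq-\tfrac12\scal{\hat\bx}{\Upsilon\hat\bx}-2\sum_{k}\ell_k\|((P-Q)^\top\hat\bx)_k\|\,\|u_k-v_k\|.
\]
The rows of $(P-Q)^\top$ and $R-P^\top$ sum to zero, so they are combinations of the rows of $M^\top$. The last sum is therefore at most $C\|M^\top\hat\bx\|\|M^\top\bx\|$. By \eqref{e:S}, monotonicity of $\bA$, and Assumption~\ref{a:coef}\ref{a:psd},
\[
2\scal{M^\top\hat\bx}{\hat\bz}\geq(1-\alpha)\|M^\top\hat\bx\|^2-C\|M^\top\hat\bx\|\|M^\top\bx\|.
\]
Expanding $\|\hat\bz-\lambda M^\top\hat\bx\|^2$ and using $\lambda<1-\alpha$ gives \eqref{e:oneside}.

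For Algorithm~\ref{alg:tseng}, put $e=\gamma(B_1\bz-B_1v)$. Since $\bz-T\bz\in\gamma(A_1+B_1)v$, monotonicity gives
\begin{align}\label{e:tseng}
\|T\bz-T\bz'\|^2\le\|\hat\bz\|^2-\|\hat\bz-\hat v\|^2+\|\hat e\|^2.
\end{align}
Now $\|\hat e\|\le\gamma\ell_1(\|\hat\bz-\hat v\|+2\|\bz-v\|)$ and $(1-\gamma\ell_1)\|\bz-v\|\le\|\bz-T\bz\|$, so \eqref{e:oneside} follows again.

Finally, for every $t_0$, inequality \eqref{e:oneside} implies
\[
\sup_t\|T^t\bz-T^t\bz'\|^2\le\max_{t\le t_0}\|T^t\bz-T^t\bz'\|^2+C\sum_{t\geq t_0}\|T^t\bz-T^{t+1}\bz\|^2.
\]
The series converges and does not involve $\bz'$. Choose $t_0$ large and then $\bz'$ close to $\bz$. The bound passes to weak limits.
\end{proof}

We now show that this continuity cannot be quantified. Each step evaluates $B_1$ at a first point $u$ and a second point $v$. For Algorithm~\ref{alg:gen} these are $u=(R\bx)_1$ and $v=(P^\top\bx)_1$, and for Algorithm~\ref{alg:tseng} we have $u=\bz$. We will construct a run that stays so close to the boundary of a cone that $u$ is always outside and $v$ is always inside. This run is damped less than a nearby run that lies entirely inside.

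For $\vartheta\in\{0,1\}$ and $a\in\C$, define the \emph{model problem} $(\vartheta,a)$ on $\C$ as follows.
\begin{itemize}
\item For Algorithm~\ref{alg:gen}, $\gamma A_i=a+\ii\vartheta\theta_i$ and all other operators vanish. The vector $\boldsymbol\theta\in\R^n$ is chosen below. We put $\bet:=M^\dagger(D-N)\one$.
\item For Algorithm~\ref{alg:tseng}, $\gamma A_1=a+\ii\vartheta\theta$ and $\gamma B_1=-\ii\vartheta\theta$, where $\theta=\gamma\ell_1/2$. We put $\bet:=1$.
\end{itemize}
In a \emph{$\kappa$-step}, we add $\kappa u$ to the value $\gamma B_1u$ and leave $\gamma B_1v$ unchanged.

\begin{lemma}[Geometric runs]\label{l:geo}
For a suitable $\boldsymbol\theta$, there are holomorphic functions $\zeta_\vartheta,v_\vartheta,\bz_\vartheta$ of $(a,\kappa)$ near $(0,0)$ with the following properties. The $\kappa$-step from $\bz_\vartheta$ has $u=1$ and $v=v_\vartheta$, and it ends at $\zeta_\vartheta\bz_\vartheta$. The functions with $\vartheta=0$ are real for real arguments, and $\bz_0(0,0)=\bet$. With $\varrho=|a|+|\kappa|$,
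\begin{align*}
\log\zeta_0&=-h_0a(1+O(\varrho)),& v_0&=1+O(\varrho),\\
\log\zeta_1&=-h_1a(1+c_1a+c_2\kappa+O(\varrho^2)),& v_1&=1+c_3a+c_4\kappa+O(\varrho^2),
\end{align*}
where $h_0,h_1>0$, $\Im c_2>0$, and $\Im c_3>0$.
\end{lemma}
\begin{proof}
For Algorithm~\ref{alg:tseng}, take $\bz_\vartheta=1$, $v_\vartheta=(1+\ii\vartheta\theta-\kappa)/(1+\ii\vartheta\theta+a)$, and $\zeta_\vartheta=1-av_\vartheta$. Then $c_2=c_3=-1/(1+\ii\theta)$.

For Algorithm~\ref{alg:gen}, let $\bp,\bq,\br$ be the first columns of $P,Q,R^\top$. Each sums to one, and their supports are disjoint by Assumption~\ref{a:coef}\ref{a:expl}. Let $\boldsymbol\chi$ be the indicator vector of the support of $\bp$. Put $L=MM^\top$ and $\boldsymbol\theta=L\boldsymbol\chi$. The matrix $\Omega+\alpha L$ is positive semidefinite and its quadratic form vanishes at $\one$, so it annihilates $\one$. That is,
\begin{align}\label{e:bal}
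(D-N)^\top\one=-(D-N)\one.
\end{align}
Set $E_0=D-N+\ii\vartheta\diag(\boldsymbol\theta)$ and $\bg_0=L^\dagger E_0\one$. The entries of $E_0\one$ sum to zero, and the first one has real part $D_{11}>0$. Hence $L\bg_0=E_0\one$ and $m_0:=\bg_0^*L\bg_0>0$. By \eqref{e:bal}, $\one^\top E_0=-\bg_0^*L$.

We look for $\bz=M^\top\bg$ and $\bx=\one+\eps\bg$ with $\one^\top\bg=0$. For a $\kappa$-step, \eqref{e:S} reads
\begin{align}\label{e:eig}
L\bg=\big(E_0+a\Id+\kappa(\bp-\bq)\br^\top\big)(\one+\eps\bg),
\end{align}
and the step ends at $(1-\lambda\eps)\bz$. For $a=0$, a solution is $\eps=0$, $\bg=\bg_0+\kappa L^\dagger(\bp-\bq)$. At $a=\kappa=0$, the derivative of the equation in $(\bg,\eps)$ is $(\dot\bg,\dot\eps)\mapsto L\dot\bg-\dot\eps E_0\bg_0$. It is invertible because $\one^\top E_0\bg_0=-m_0\neq0$. The implicit function theorem thus gives a holomorphic solution. Summing the entries of \eqref{e:eig}, we find
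\[
\eps=\frac{na}{\bg_0^*L\bg}=\frac{na}{m_0+\kappa\bg_0^*(\bp-\bq)+O(|a|)}.
\]
Take $\zeta_\vartheta=1-\lambda\eps$, $\bz_\vartheta=\bz/\br^\top\bx$, and $v_\vartheta=\bp^\top\bx/\br^\top\bx$. Then $h_\vartheta=\lambda n/m_0$, and for $\vartheta=1$,
\[
c_2=-\bg_0^*(\bp-\bq)/m_0,\qquad c_3=n(\bp-\br)^\top\bg_0/m_0.
\]
Since $\Im\bg_0-\boldsymbol\chi\in\R\one$, we get $\Im c_2=1/m_0$ and $\Im c_3=n/m_0$.
\end{proof}

\begin{theorem}[No modulus of continuity]\label{t:nomod}
Fix any instance of Algorithm~\ref{alg:gen} or \ref{alg:tseng}. There is $c>0$ such that, for every $\delta>0$, there exist a problem \eqref{prob} on $\R^6$ with $0\in\Fix T$ and points $\bz,\bz'$ in the unit ball with
\[
\|\bz-\bz'\|\le\delta\quad\text{and}\quad\|\bar x(\bz)-\bar x(\bz')\|\geq c.
\]
The $A_i$ are linear and bounded independently of $\delta$, $B_1$ is positively homogeneous, and the other operators vanish. For Algorithm~\ref{alg:gen}, $B_1$ is the gradient of a convex function.
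\end{theorem}
\begin{proof}
We choose constants $\rho,K_1,K_2,\mu>0$ in this order, and then let $\omega\downarrow0$. Put
\[
\nu=\gamma\ell_1/8,\quad\kappa=\nu\rho\omega,\quad\kappa'=-\kappa/(1-\rho\omega),\quad a_1=\ii\omega+K_1\omega^2,\quad\zeta=\zeta_1(a_1,\kappa).
\]
By Lemma~\ref{l:geo},
\begin{align}\label{e:rate}
\log|\zeta|=-h_1\omega^2(K_1-\Re c_1-\nu\rho\Im c_2)+O(\omega^3).
\end{align}
Define small $a_2\in\R$ and $a_3\in\C$ by $\zeta_0(a_2,\kappa')=|\zeta|$ and $\zeta_1(a_3,0)=\zeta$. Then $a_3=a_1+\ii c_2\nu\rho\omega^2+O(\omega^3)$. For large $K_1$, we have $|\zeta|<1$, $0<a_2=O(\omega^2)$, and $\Re a_3>0$.

On $\C\times\R\times\C\times\R$, with coordinates $(y,\sigma,y',s)$, take the product of the model problems $(1,a_1)$, $(0,a_2)$, $(1,a_3)$, and $(0,0)$. Add $\nabla f$ to $\gamma B_1$, where
\[
f(y,\sigma,y',s):=\nu\,\mathsf d(y,\sigma)+\mu\omega^2\,\mathsf d(y'-y,s).
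\]
For small $\omega$, all operators are monotone and $B_1$ is $\ell_1$-Lipschitz. With $s_0=K_2\omega$, let
\begin{align*}
\bz&=\big(\bz_1(a_1,\kappa),\ (1-\rho\omega)\bz_0(a_2,\kappa'),\ \bz_1(a_3,0),\ s_0\bet\big),\\
\bz'&=\big(\bz_1(a_1,0),\ (1+K_2\omega)\bz_0(a_2,0),\ \bz_1(a_3,0),\ s_0\bet\big).
\end{align*}
These points are bounded, and $\|\bz-\bz'\|=O(\omega)$.

\emph{The run from $\bz$.} We claim that each step multiplies the four components by $\zeta,|\zeta|,\zeta,1$. By Lemma~\ref{l:geo}, it suffices to check the values of $\nabla f$ at
\[
u^t=(\zeta^t,(1-\rho\omega)|\zeta|^t,\zeta^t,s_0),\quad
v^t=\big(v_1(a_1,\kappa)\zeta^t,(1-\rho\omega)v_0(a_2,\kappa')|\zeta|^t,v_1(a_3,0)\zeta^t,s_0\big).
\]
At both points $|y'-y|=O(\omega)$, so the second term of $f$ vanishes for large $K_2$. By \eqref{e:cone}, the gradient of the first term at $u^t$ is $(\kappa y,\kappa'\sigma,0,0)$, as required. Moreover,
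\[
|v_1(a_1,\kappa)|-(1-\rho\omega)v_0(a_2,\kappa')\le-\omega\Im c_3+C\rho\omega+O(\omega^2),
\]
which is negative if $\rho$ is small. Hence $\nabla f(v^t)=0$. This proves the claim, and $\bar x(\bz)=(0,0,0,s_0)$.

\emph{The run from $\bz'$.} First delete $f$. By Lemma~\ref{l:geo} and \eqref{e:rate}, the evaluation points of the resulting linear run satisfy, for $t\le\omega^{-2}$,
\[
|y|=|\zeta|^te^{-c_5\omega^2t}(1+O(\omega)),\quad|y'|=|\zeta|^t(1+O(\omega)),\quad\sigma=(1+K_2\omega)|\zeta|^t(1+O(\omega)).
\]
Here $c_5=h_1\nu\rho\Im c_2>0$, the $O$-terms do not depend on $K_2$, and $|\zeta|^t\geq c$. For large $K_2$ there is therefore $c_6>0$ with
\[
\sigma-|y|\geq c_6\omega^2(t+1),\qquad|y'-y|-s\geq c_6\omega^2t-C\omega.
\]
Now restore $f$. The run is uniformly bounded because $0\in\Fix T$. As long as the first term of $f$ has vanished at all evaluation points, the run is the linear one with errors of size $C\mu\omega^2$ in each evaluation. The linear iteration is nonexpansive, so the next evaluation point moves by at most $C\mu\omega^2(t+1)$. Choose $\mu$ so that $C\mu\le c_6/10$. By induction, the first term of $f$ vanishes at all evaluation points with $t\le\omega^{-2}$. Moreover, $|y'-y|-s\geq c_6/4$ at the second evaluation point $v^t$ whenever $\omega^{-2}/2\le t\le\omega^{-2}$. Since $\partial_sf\le0$ everywhere, \eqref{e:cone} gives
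\begin{align}\label{e:push}
-\sum_{t\geq0}\partial_sf(v^t)\geq\mu c_6/10.
\end{align}

Let $\bar s$ be the last coordinate of $\bar x(\bz')$, and let a subscript $s$ denote last components. For Algorithm~\ref{alg:tseng}, $\bz_s^{t+1}=\bz_s^t-\partial_sf(v^t)$, so $\bar s-s_0$ is the left side of \eqref{e:push}. For Algorithm~\ref{alg:gen}, $M\bet=(D-N)\one$. Using \eqref{e:bal} and summing the entries of \eqref{e:S}, we obtain
\[
\bet^\top\bz_s^{t+1}-\bet^\top\bz_s^t=\lambda\one^\top(D-N)\bx_s^t=-\lambda\,\partial_sf(v^t).
\]
At a solution $\partial_sf=0$, so \eqref{e:S} gives $M((\Pi\bz')_s-\bet\bar s)=0$. As $\bet\perp\ker M$, it follows that $\bet^\top(\Pi\bz')_s=\|\bet\|^2\bar s$. Thus $\bar s-s_0$ is $\lambda/\|\bet\|^2$ times the left side of \eqref{e:push}.

In both cases $\bar s-s_0$ is bounded below independently of $\omega$. Since $T$ is positively homogeneous, we may rescale $\bz$ and $\bz'$ into the unit ball.
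\end{proof}

\begin{corollary}[A single problem]\label{c:single}
Fix an instance of Algorithm~\ref{alg:gen} or \ref{alg:tseng}, and a nondecreasing function $\varpi\colon(0,\infty)\to(0,\infty)$ with $\varpi(0+)=0$. There is a solvable problem on $\ell^2(\mathbb N)$ for which $\bar x$ is not uniformly continuous on the unit ball and, at some point $\bz$,
\[
\limsup_{\bz'\to\bz}\frac{\|\bar x(\bz)-\bar x(\bz')\|}{\varpi(\|\bz-\bz'\|)}=+\infty.
\]
\end{corollary}
\begin{proof}
Take the direct sum of the problems in Theorem~\ref{t:nomod} for a sequence $\delta_k\downarrow0$ with $\varpi(\delta_k)\le4^{-k}$. Call their starting points $\bz_k$ and $\bz_k'$. The first claim is immediate. For the second, take $\bz=(2^{-k}\bz_k)_{k\geq1}$ and replace its $k$th block by $2^{-k}\bz'_k$. By homogeneity, the quotient is at least $c2^k$.
\end{proof}

\section{The optimal modulus of continuity}\label{s:opt}

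We now ask whether another method can do better. The letters used for matrices and dimensions in Section~\ref{s:gen} are reused freely.

Consider any method whose step consists of a fixed sequence of resolvent evaluations, forward evaluations, and linear combinations with constant real coefficients. Let all operators in \eqref{prob} vanish except for $B=B_1$. The resolvents become the identity, and the method takes the form
\begin{align}\label{e:glm}
\by^t=E\bz^t-W\bB\by^t,\qquad\bz^{t+1}=T\bz^t:=F\bz^t-G\bB\by^t.
\end{align}
Here $\bz^t\in\HH^d$, $\by^t\in\HH^q$, $\bB$ applies $B$ to each component, and $W$ is strictly lower triangular. We refer to the computation of $By_j^t$ as \emph{evaluation $(t,j)$}.

\begin{assumption}[Consistency and strong stability]\label{a:glm}
There are $\bet,\bpi\in\R^d$ such that $\bpi^\top\bet=1$, $F^t\to\bet\bpi^\top$, and $E\bet=\one$. The weights $b:=G^\top\bpi$ satisfy $h:=\sum_jb_j>0$.
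\end{assumption}

These are standard conditions on general linear methods \cite{But}. For $B=0$, they say that the method converges to a state $\bet x$, at which all evaluation points equal $x$. The condition on $h$ says that a constant operator moves the iterates in the opposite direction. The assumption holds for the algorithms of \cite{CV21,Kor,MT20,Tse} and for Algorithm~\ref{alg:gen} with minimal lifting. There is no restriction on $d$, $q$, the signs of the weights, or repeated evaluation points.

\begin{theorem}[Universal lower bound]\label{t:lower}
Suppose that Assumption~\ref{a:glm} holds, and let $\ell>0$. There are $c,C>0$ with the following property. For every small $\delta>0$, there exist a monotone $\ell$-Lipschitz operator $B$ on a separable Hilbert space with $B0=0$, a unit vector $e$, and points $\bz^0,\tilde\bz^0$ in the unit ball with $\|\bz^0-\tilde\bz^0\|\le\delta$, such that
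\[
\scal{e}{\bpi^\top(\tilde\bz^t-\bz^t)}\geq\frac c{\sqrt{\log(1/\delta)}}\qquad\text{for all }t\geq C\log(1/\delta).
\]
In particular, if the two runs converge weakly to $\bet x$ and $\bet\tilde x$, then $\|x-\tilde x\|\geq c/\sqrt{\log(1/\delta)}$.
\end{theorem}

The operator will have three parts. A linear part, moving at speed of order $N^{-1/2}$, serves as a clock for $N$ steps. The clock switches on a sequence of amplifiers, which enlarge a perturbation from $e^{-cN}$ to order $N^{-1/2}$. A last part records the result in a coordinate along which the solution is not unique.

For $B=a\Id$ on $\C$, the scheme is $\by^t=E(a)\bz^t$, $\bz^{t+1}=F(a)\bz^t$, with $E(a)=(\Id+aW)^{-1}E$ and $F(a)=F-aGE(a)$. The eigenvalue $1$ of $F$ is simple and dominant. Hence, uniformly for small $a$,
\begin{align}\label{e:pert}
F(a)^t=\zeta(a)^t\bet(a)\bpi(a)^\top+O(\varrho^t),\qquad\zeta(a)=1-ha+O(|a|^2),
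\end{align}
where $\varrho<1$, and $\zeta(a),\bet(a),\bpi(a)$ are holomorphic, real for real $a$, and equal to $1,\bet,\bpi$ at $0$. When $a$ is small and $|\zeta(a)|\le1$, the powers of $F(a)$ are uniformly bounded, and so:
\begin{itemize}
\item[(P)] errors added to the values of $B$ move each later state and evaluation point by at most $C$ times the sum of their norms.
\end{itemize}
For small $a>0$, the spectral radius of $F(a)$ is less than one. The sum in (P) may then be replaced by the supremum, with $C$ depending on $a$.

For small $\theta\in\C$, define $a(\theta)=-\theta/h+O(|\theta|^2)$ by $\zeta(a(\theta))=e^\theta$. There are real numbers $c_1,\dots,c_q$ such that
\[
\big(E(a(\theta))\bet(a(\theta))\big)_j=e^{c_j\theta}+O(|\theta|^2).
\]
We think of $t+c_j$ as the time of evaluation $(t,j)$.

\begin{lemma}[Clocks]\label{l:clock}
There are $K,C>0$ such that the following holds for small $\omega>0$. Let $\phi(t)=\int e^{\ii\nu t}\,dm(\nu)$ be real-valued, where $m\neq0$ is a complex measure on $[-\omega,\omega]$. Then there exist a separable Hilbert space $\mathcal K$, a unit vector $e$, a linear monotone operator $B^\circ$ satisfying {\rm(P)} and $\|B^\circ\|\le C\omega$, and a run with $\|\bz^0\|\le C\|m\|$, such that
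\[
\big|\scal e{y_j^t}-e^{-K\omega^2(t+c_j)}\phi(t+c_j)\big|\le C\|m\|\omega^2\qquad\text{for all }t\geq0\text{ and all }j.
\]
\end{lemma}
\begin{proof}
Put $\theta(\nu)=-K\omega^2+\ii\nu$. If $K$ is large and $\omega$ is small, then $\Re a(\theta(\nu))\geq0$ for $|\nu|\le\omega$. Take $\mathcal K=L^2(|m|/\|m\|;\C)$ as a real space, $e\equiv1$, and let $B^\circ$ be multiplication by $a(\theta(\nu))$. Start from $\bz^0=\|m\|\frac{dm}{d|m|}\bet(a(\theta))$. Then $\scal e{y_j^t}=\Re\int e^{\theta t}(e^{c_j\theta}+O(\omega^2))\,dm$.
\end{proof}

\begin{lemma}[Amplifier]\label{l:amp}
Let $\kappa>0$. There exist an arbitrarily small $\mu\in(0,\kappa]$, an integer $n$, a compact interval $\mathcal J\subset(0,n)$ with endpoints outside $\bigcup_j(c_j+\mathbb Z)$, a bounded smooth $2\kappa$-Lipschitz map $\Gamma$ of $\R\times\C$ into itself, $\bv\in\C^d$, and $\varsigma\in\C$ with $\Lambda:=|\varsigma|>1$, such that the following hold.
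\begin{enumerate}[(i)]
\item\label{amp1} $\Gamma+\frac\mu2\Id$ is monotone, and $\Gamma$ maps $\R\times\{0\}$ into itself.
\item\label{amp2} Every $(t,j)$ in $I:=\{(t,j):t\in\mathbb Z,\ t+c_j\in\mathcal J\}$ has $0\le t<n$. Perform $n$ steps from $(0,w\bv)$, where $|w|=1$, using $\mu\Id+\Gamma$ in the evaluations in $I$ and $\mu\Id$ in the others. Then the $\C$-component of the final state is $w\varsigma\bv$. Those of the evaluation points are $wX_{t,j}$, with $X_{t,j}$ independent of $w$.
\item\label{amp3} Set $\Xi_{t+ln,j}:=\varsigma^lX_{t,j}$ for $l<0$ and $0\le t<n$, and $\Xi_{t,j}:=(E(\mu)F(\mu)^t\bv)_j$ for $t\geq0$. Then $\Xi_{t,j}\to0$ as $|t|\to\infty$, and
\[
Q:=\sum_{t\in\mathbb Z}\sum_jb_j\big(\Re\Xi_{t,j}-\tfrac12\big)_+>0.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an integer $n_0$ with $\kappa^2h^2n_0/q>3$. Choose $\mathcal J\subset(0,\infty)$ of length $n_0$, with admissible endpoints and such that $t\geq0$ on $I$. Order the $qn_0$ elements of $I$ as they are evaluated, and write $b_{(t,j)}=b_j$. Suppose that a run starts at $\bet x$, that evaluation $i\in I$ returns a value $g_i$, and that the other evaluations return $0$. Then
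\begin{align}\label{e:conv}
y_i=x-\sum_{i'\in I}H_{ii'}g_{i'}\quad(i\in I),\qquad\bpi^\top\bz^t=x-\sum_{i\in I}b_ig_i\quad(t\text{ large}),
\end{align}
for a fixed real strictly lower triangular matrix $(H_{ii'})$.

\emph{Step 1: Separating the evaluation points.} Let $\mathbb K$ be the countable field generated by the $H_{ii'}$. We run \eqref{e:conv} on $\R$ with $x=0$ and $g_i=g(y_i)$, defining $g$ along the way. When $y_i$ is a new point, the values of $g(y_i)$ that keep all difference quotients in $(0,\kappa)$ form a nonempty open interval. We pick one outside the $\mathbb K$-span of the earlier values. Afterwards, we extend $g$ to a bounded smooth function with $0\le g'\le\kappa$.

Partition $I$ into classes of evaluations with equal points, ordered by their first elements. For classes $\alpha,\alpha'$ and $i\in\alpha$, put $H_{\alpha\alpha'}=\sum_{i'\in\alpha'}H_{ii'}$. The values of $g$ on the classes are linearly independent over $\mathbb K$, so $H_{\alpha\alpha'}$ does not depend on $i\in\alpha$. Taking the first element of $\alpha$ shows that $H_{\alpha\alpha'}=0$ unless $\alpha'<\alpha$.

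\emph{Step 2: Random rotations.} Attach independent uniform signs $\epsilon_\alpha$ to the classes. Run \eqref{e:conv} on $\C$ with $x=1$ and $g_i=\ii\kappa\epsilon_\alpha y_i$ for $i\in\alpha$. By Step~1 and uniqueness, $y_i=\xi_\alpha$ for all $i\in\alpha$, where
\[
\xi_\alpha=1-\ii\kappa\sum_{\alpha'<\alpha}H_{\alpha\alpha'}\epsilon_{\alpha'}\xi_{\alpha'}.
\]
Thus $\xi_\alpha$ depends only on earlier signs and has mean one. The final value of $\bpi^\top\bz^t$ is $X=1-\ii\kappa\sum_\alpha b_\alpha\epsilon_\alpha\xi_\alpha$, where $b_\alpha=\sum_{i\in\alpha}b_i$. Its terms are orthogonal random variables, so
\[
\mathbb E|X|^2\geq1+\kappa^2\sum_\alpha b_\alpha^2\geq1+\kappa^2\frac{(hn_0)^2}{qn_0}>4.
\]
Fix signs with $|X|>2$. Choose a smooth compactly supported $\varphi\colon\R\to[-\kappa,\kappa]$ that equals $\kappa\epsilon_\alpha$ near the point of class $\alpha$ found in Step~1.

\emph{Step 3: Choice of $n$ and $\mu$.} Let $\mathcal M(n,\mu)$ be the matrix of $n$ steps on $\C$ with multiplier $\mu+\ii\kappa\epsilon_\alpha$ in class $\alpha$ and multiplier $\mu$ outside $I$. As $n\to\infty$, $\mathcal M(n,0)$ tends to a matrix of rank one with eigenvector $\bet$ and eigenvalue $X$. Fix a large $n$. For small $\mu\geq0$, the matrix $\mathcal M(n,\mu)$ has a simple eigenvalue $\varsigma$ with $|\varsigma|>2$ and an eigenvector $\bv$ with $\bpi^\top\bv=1$, both continuous in $\mu$. Let $X_{t,j}$ be the evaluation points of the $n$ steps from $\bv$.

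As $\mu\downarrow0$, the terms of $Q$ with $t<0$ have a bounded sum. For $t\geq0$, \eqref{e:pert} gives $\Xi_{t,j}=(1+o(1))\zeta(\mu)^t+O(\varrho^t)$. Since $\sum_jb_j=h$, it follows that
\[
\mu Q\to\int_0^\infty(e^{-u}-\tfrac12)_+\,du>0.
\]
Fix $\mu>0$ so small that \ref{amp3} holds. We also require that, when $\mu\Id$ is added in all evaluations of the real run of Step~1, the value of $\varphi$ at each $y_i$, $i\in I$, is unchanged.

\emph{Step 4: Cutoff.} Since $\int_0^1dr/r=\infty$, there is a smooth $\chi\colon[0,\infty)\to[0,1]$ that equals $1$ near $0$, has arbitrarily small support, and satisfies $\kappa r|\chi'(r)|\le\mu/4$. We take the support so small that $r\chi(r)\sup|\varphi'|\le\mu/4$. Define
\[
\Gamma_0(\beta,\xi):=\big(g(\beta),\ \ii\varphi(\beta)\chi(|\xi|)\xi\big).
\]
Its derivative is within $\mu/2$ of the monotone map $\diag(g',\ii\varphi\chi)$, whose norm is at most $\kappa$. This gives \ref{amp1} and the Lipschitz bound, and both persist for $\Gamma:=R\,\Gamma_0(\cdot/R)$. If $R$ is so large that $\chi(|X_{t,j}|/R)=1$ for all $t,j$, then \ref{amp2} holds.
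\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Apply Lemma~\ref{l:amp} with $\kappa=\ell/4$. We choose small constants $\eps_1,\eps_2,\eps_3$ in this order, and then a large integer $k$. The constants $c,C$ do not depend on them. Put
\[
N=kn,\qquad\omega=\eps_1/\sqrt N,\qquad\eps=\eps_2\omega,\qquad\bar c=1+\max_j|c_j|.
\]

\emph{Step 1: Two clocks.} Let $f(u)=\int_u^\infty w\big(\frac{\sin(w/4)}{w/4}\big)^4dw$. This function is even, positive, and $O(u^{-2})$. Its Fourier transform is continuous and supported in $[-1,1]$. Moreover, $f'\geq0$ on $(-\infty,0]$, $f'\geq c$ on $[-2,-\frac12]$, and $f(u)\le f(0)-c\min\{u^2,1\}$. Lemma~\ref{l:clock} provides $(\mathcal K_i,e_i,B_i^\circ,\bz_i^0)$, $i=1,2$, with $\|\bz_i^0\|\le C$, whose runs reproduce
\[
\tau(t):=e^{-K\omega^2t}\big(f(\omega(t-N)-1)+\sin(t/N)\big),\qquad\sigma(t):=e^{-K\omega^2t}f(\omega(t-N))
\]
with error at most $C\omega^2$. On $[-\bar c,N+1/(2\omega)]$ we have $\cos(t/N)\geq\frac12$. As $\omega^2=\eps_1^2/N$ with $\eps_1$ small, this gives $\tau'(t)\geq\frac12\omega f'(\omega(t-N)-1)+\frac1{8N}$. Distinguishing $t\geq N-1/\omega$ from $t<N-1/\omega$, we obtain on that interval
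\begin{align}\label{e:speed}
\tau'(t)\geq\max\Big\{\frac1{8N},\ \frac{c\,\omega}{1+(N-t)_+}\Big\}.
\end{align}
For $t\geq-\bar c$, we have $e^{K\omega^2N}\sigma(t)\le f(\omega(t-N))+C\omega^2(N-t)_+$. Use Young's inequality if $\omega(N-t)\le1$, and the smallness of $\eps_1$ otherwise, to get
\begin{align}\label{e:peak}
\sigma(t)\le\sigma(N)+C\omega^2-c\min\{\omega^2(t-N)^2,1\}.
\end{align}

\emph{Step 2: The operator.} There are $\eps_0\in(0,1)$ and a smooth $\phi\colon\R\to[0,1]$, supported in $(0,n)$, with the following property: within distance $\eps_0$ of $t+c_j$, $\phi$ equals $1$ if $(t,j)\in I$ and $0$ otherwise. For $0\le l<k$, define $\phi_l(\tau(t)):=\phi(t-ln)$ for $t\in[0,N]$, and $\phi_l:=0$ elsewhere. These functions have disjoint supports in $(0,\infty)$.

Write $w=(\beta_0,\dots,\beta_{k-1},\xi)\in\R^k\times\C$, and put $r_l=\eps\Lambda^{l-k}$. Let $\Gamma_l(w)$ have $r_l\Gamma(\beta_l/r_l,\xi/r_l)$ in the coordinates $(\beta_l,\xi)$ and zeros elsewhere. Set
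\[
m(u):=\sup\|\Gamma\|\sum_lr_l|\phi_l'(u)|,\qquad\psi(u):=\frac1{2\mu}\int_{-\infty}^um^2.
\]
For $t\in[0,N]$, \eqref{e:speed} gives $m(\tau(t))\le C\eps\Lambda^{(t-N)/n}/\tau'(t)\le C\eps_2$. Changing variables in the integral and using \eqref{e:speed} again, we get
\begin{align}\label{e:psi}
\psi(\tau(t))\le C\eps_2^2\omega\Lambda^{(t-N)/n}\ \text{ on }[-\bar c,N+1/(2\omega)],\qquad 0\le\psi\le C\eps_2^2\omega\ \text{ on }\R.
\end{align}
On $\mathcal K_1\times\mathcal K_2\times(\R^k\times\C)\times\R$, define
\[
B(x_1,x_2,w,s):=\Big(B_1^\circ x_1+\psi(u)e_1,\ B_2^\circ x_2,\ \mu w+\sum_l\phi_l(u)\Gamma_l(w),\ 0\Big)+\frac{\eps_3}2\nabla(\Delta_+^2),
\]
where $u=\scal{e_1}{x_1}$ and $\Delta=\scal{e_2}{x_2}+\Re\xi-s$. Then $B0=0$. The derivative of $(u,w)\mapsto(\psi(u),\mu w+\sum_l\phi_l(u)\Gamma_l(w))$ has quadratic form at least
\[
\frac{m(u)^2}{2\mu}\dot u^2-m(u)|\dot u|\|\dot w\|+\frac\mu2\|\dot w\|^2\geq0.
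\]
Hence $B$ is monotone. Its Lipschitz constant is at most $3\kappa+C(\omega+\eps_2+\eps_3)\le\ell$.

Put $s_0=\sigma(N)+\eps/2$ and $\bz^0=(\bz_1^0,\bz_2^0,0,\bet s_0)$. Let $\tilde\bz^0$ be the same point with its $\xi$-component replaced by $\eps\varsigma^{-k}\bv$.

\emph{Step 3: The first clock stays on time.} The $x_1$-component evolves independently of the others. Let $u_{t,j}$ be the value of $u$ at evaluation $(t,j)$. We claim that
\begin{align}\label{e:switch}
\phi_l(u_{t,j})=\begin{cases}1&\text{if }(t-ln,j)\in I,\\0&\text{otherwise},\end{cases}\qquad\text{for }t\le N+\frac1{4\omega}.
\end{align}
For $t\le N+2\bar c$, we show by induction that $u_{t,j}$ lies between $\tau(t+c_j-\eps_0)$ and $\tau(t+c_j+\eps_0)$. If this holds for the earlier evaluations, then (P), \eqref{e:psi}, and \eqref{e:speed} give
\[
|u_{t,j}-\tau(t+c_j)|\le C\omega^2+C\eps_2^2\omega\Lambda^{(t-N)/n}\le C(\eps_1^2+\eps_2^2)\min_{|t'-t-c_j|\le1}\tau'(t').
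\]
This closes the induction when $C(\eps_1^2+\eps_2^2)\le\eps_0$. For $N+2\bar c<t\le N+1/(4\omega)$, the same estimates give
\[
u_{t,j}-\tau(N)\geq c\omega(t-N)-C\omega^2-C\eps_2^2\omega(t-N)>0,
\]
so all $\phi_l(u_{t,j})$ vanish. This proves \eqref{e:switch}.

\emph{Step 4: The two runs.} In the run from $\bz^0$, induction shows that $\xi=0$, $s=s_0$, and $\Delta\le C\omega^2-\eps/2<0$ at every evaluation. Here we used Lemma~\ref{l:amp}\ref{amp1} and \eqref{e:peak}. So the $s$-component of the state is always $\bet s_0$.

Consider the run from $\tilde\bz^0$, first with $\eps_3=0$. The coordinate $\beta_l$ stays at zero until step $ln$. By \eqref{e:switch} and Lemma~\ref{l:amp}\ref{amp2}, the $\xi$-component of the state at that step is $\eps\varsigma^{l-k}\bv$. Consequently, $\xi=\eps\Xi_{t,j}$ at evaluation $(N+t,j)$ for $-N\le t\le1/(4\omega)$. Fix $t_*$, independently of $k$, such that $|\Xi_{t,j}|\le\frac14$ for $|t|>t_*$. By \eqref{e:peak} and $f'(0)=0$, the values of $\Delta$ satisfy
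\[
\Delta_{N+t,j}=\eps(\Re\Xi_{t,j}-\tfrac12)+O(\omega^2)\quad\text{if }|t|\le t_*,
\]
and $\Delta_{N+t,j}\le-\eps/4+C\omega^2$ for all other $t\le1/(4\omega)$.

Now let $\eps_3>0$. The run is unchanged before step $N-t_*$. During the next $2t_*+1$ steps, the last term of $B$ is $O(\eps_3\eps)$, and by Lipschitz continuity it changes the run by $O(\eps_3\eps)$. We show by induction that $\Delta<0$ at all later evaluations.
\begin{itemize}
\item Up to step $N+1/(4\omega)$, the components $x_2,\xi,s$ evolve linearly by \eqref{e:switch}. By (P), their change remains $O(\eps_3\eps)$, so $\Delta\le-\eps/4+C\eps_3\eps+C\omega^2<0$.
\item After that step, $\xi=O(\eps)$, because $F(\mu)$ has spectral radius less than one and $\|\Gamma_l\|\le C\eps$. By \eqref{e:peak}, $\scal{e_2}{x_2}-s\le-c+C\eps$. Hence $\Delta<0$ again.
\end{itemize}
Let $e$ be the unit vector of the $s$-axis. Since $\bpi^\top F=\bpi^\top$, we obtain for all $t>N+t_*$
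\[
\scal e{\bpi^\top(\tilde\bz^t-\bz^t)}=\eps_3\sum_{|t'|\le t_*}\sum_jb_j(\Delta_{N+t',j})_+=\eps_3\eps\big(Q+O(\eps_3)+O(\omega/\eps_2)\big)\geq\frac{\eps_1\eps_2\eps_3Q}{2\sqrt{kn}}.
\]
The starting points have norm at most $C$ and are at distance at most $C\Lambda^{-k}$. Replace $B$ by $B(C\,\cdot)/C$, divide the starting points by $C$, and take $k=\lceil\log(1/\delta)/\log\Lambda\rceil$.
\end{proof}

\begin{corollary}[No averaged method]\label{c:avg}
Suppose that Assumption~\ref{a:glm} holds, and let $\ell>0$. There is a monotone $\ell$-Lipschitz operator $B$ on $\ell^2(\mathbb N)$ with $B0=0$ such that the Lipschitz constant of $T^t$ on the unit ball is at least $e^{ct}$ for all large $t$. Consequently, $T$ is not nonexpansive for any equivalent norm, even one that depends on $B$.
\end{corollary}
\begin{proof}
Take the direct sum of the operators in Theorem~\ref{t:lower} for $\delta=2^{-j}$, $j$ large. For $t\geq Cj$, the Lipschitz constant of $T^t$ is at least $c2^j/\sqrt j$. Nonexpansiveness for an equivalent norm would bound these constants uniformly in $t$.
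\end{proof}

It remains to show that Theorem~\ref{t:lower} is sharp. The reflected-forward-backward algorithm for $0\in Ax+Bx$ is
\begin{align}\label{e:rfb}
x_{t+1}=J_{\gamma A}\big(x_t-\gamma B(2x_t-x_{t-1})\big).
\end{align}
It converges weakly when a solution exists and $\gamma\ell<\sqrt2-1$ \cite{CV21}.

\begin{theorem}[Matching upper bound]\label{t:upper}
Let $A$ be maximally monotone, let $B$ be monotone and $\ell$-Lipschitz, let $0<\gamma\ell<\frac12$, and let $0\in Ax^*+Bx^*$. Let $(x_t)$ and $(x_t')$ be runs of \eqref{e:rfb} such that, for $i\in\{-1,0\}$, both $x_i$ and $x_i'$ are within distance $1$ of $x^*$ and $\|x_i-x_i'\|\le\delta\le\frac12$. Then
\[
\sup_t\|x_t-x_t'\|\le\frac C{\sqrt{\log(1/\delta)}},
\]
where $C$ depends only on $\gamma\ell$. The same bound holds for the weak limits.
\end{theorem}
\begin{proof}
By scaling, we may take $\gamma=1$ and $\ell<\frac12$. Let $\nabla$ denote the backward difference in $t$, and put
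\[
y_t=2x_t-x_{t-1},\quad b_t=By_t,\quad p_t=\nabla x_t,\quad q_t=\nabla p_t=x_t-y_{t-1},\quad a_t=-p_t-b_{t-1}\in Ax_t.
\]

\emph{Step 1: A decreasing residual.} Estimates of this type are known \cite{CZ,TN}; we include the form that we need. Let $e_t=Bx_t-b_{t-1}$, so that $\|e_t\|\le\ell\|q_t\|$, and let $\rho_t=e_t-p_t\in(A+B)x_t$. For $t\geq1$, the inequality $\scal{\nabla\rho_{t+1}}{p_{t+1}}\geq0$ yields
\[
\|\rho_{t+1}\|^2-\|\rho_t\|^2\le\|e_{t+1}\|^2-\|q_{t+1}+e_t\|^2\le\|e_{t+1}\|^2+\|e_t\|^2-\tfrac12\|q_{t+1}\|^2.
\]
Hence $V_t:=\|\rho_t\|^2+\|e_t\|^2$ satisfies $V_{t+1}\le V_t-(\frac12-2\ell^2)\|q_{t+1}\|^2$. Fix $N\geq1$ and put $\mathcal E^2=V_N+V_N'$. For both runs,
\begin{align}\label{e:E}
\sup_{t\geq N}\|p_t\|^2+\sum_{t>N}\|q_t\|^2\le C\mathcal E^2.
\end{align}

\emph{Step 2: $B$ is almost affine along a run.} Let $g_t=\scal{b_t-b_{t-2}}{y_t-y_{t-2}}\geq0$. We claim that
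\begin{align}\label{e:aff}
\sum_{t\geq N+3}\big(g_t+\|\nabla^2b_t\|^2\big)\le C\mathcal E^2.
\end{align}
Sum over $N+3\le t\le\bar t$, and write $\mathcal S^2=\sum\|\nabla^2b_t\|^2$. We have
\[
g_t=2\scal{\nabla b_t}{\nabla y_t}+2\scal{\nabla b_{t-1}}{\nabla y_{t-1}}-\scal{\nabla^2b_t}{\nabla^2y_t}.
\]
Since $\nabla y_t=p_{t+1}-\nabla q_{t+1}$ and $\nabla b_t=-q_{t+1}-\nabla a_{t+1}$, monotonicity of $A$ gives
\[
\scal{\nabla b_t}{\nabla y_t}\le\tfrac12\big(\|p_t\|^2-\|p_{t+1}\|^2\big)-\scal{\nabla b_t}{\nabla q_{t+1}}.
\]
Summation by parts, $\nabla^2y_t=2q_t-q_{t-1}$, and \eqref{e:E} show that $\sum g_t\le C\mathcal E(\mathcal E+\mathcal S)$. On the other hand, Lemma~\ref{l:mid} gives $\|\nabla^2b_t\|\le\ell\|\nabla^2y_t\|+2\sqrt{\ell g_t}$. Thus $\mathcal S^2\le C\mathcal E(\mathcal E+\mathcal S)$, and \eqref{e:aff} follows.

\emph{Step 3: Comparing the runs.} Sum now over $N+5\le t\le\bar t$, and put
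\[
\mathcal D^2=\max_{N+5\le t\le\bar t+1}\|\hat x_t\|^2+\sum\|\hat p_{t+1}\|^2.
\]
For indices within distance $3$ of this range, $\hat x_t,\hat y_t,\hat b_t$ are $O(\mathcal D+\mathcal E)$ and their differences in $t$ are $O(\mathcal E)$. By monotonicity of $A$,
\begin{align}\label{e:two}
\|\hat x_{t+1}\|^2-\|\hat x_t\|^2+\|\hat p_{t+1}\|^2\le-2\scal{\hat b_t}{\hat x_{t+1}}.
\end{align}
We insert the identity
\[
4\hat x_{t+1}=\hat y_{t+2}+2\hat y_t+\hat y_{t-2}-\nabla^2(2\hat p_{t+2}+\hat p_{t+1}+\hat p_t).
\]
By two summations by parts and \eqref{e:aff}, its last term contributes $O(\mathcal E(\mathcal D+\mathcal E))$ to $\sum\scal{\hat b_t}{\hat x_{t+1}}$. Next, $\scal{\hat b_t}{\hat y_t}\geq0$. Adding the monotonicity inequalities for the pairs $(y_t,y'_{t-2})$ and $(y_t',y_{t-2})$ gives
\[
\scal{\hat b_t}{\hat y_{t-2}}+\scal{\hat b_{t-2}}{\hat y_t}\geq-g_t-g_t'.
\]
At most four terms $\scal{\hat b_t}{\hat y_{t\pm2}}$ remain unpaired. Each is at least $\scal{\hat b_t}{\hat y_{t\pm2}-\hat y_t}\geq-C\mathcal E(\mathcal D+\mathcal E)$. Altogether, $\sum\scal{\hat b_t}{\hat x_{t+1}}\geq-C\mathcal E(\mathcal D+\mathcal E)$. Since $\bar t$ is arbitrary, summing \eqref{e:two} yields $\mathcal D^2\le2\|\hat x_{N+5}\|^2+C\mathcal E(\mathcal D+\mathcal E)$. Therefore
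\begin{align}\label{e:D}
\mathcal D\le C(\|\hat x_{N+5}\|+\mathcal E).
\end{align}

\emph{Step 4: Conclusion.} Apply \eqref{e:D} with $N=1$ and the constant run $x^*$ to get $\sum_t\|p_t\|^2\le C$. As $V_t\le C(\|p_t\|^2+\|p_{t-1}\|^2)$ and $V_t$ is nonincreasing, we have $V_N\le C/N$, and likewise $V_N'\le C/N$. Directly from \eqref{e:rfb}, $\|\hat x_t\|\le3^t\delta$. Thus \eqref{e:D} gives $\sup_t\|\hat x_t\|\le C(3^N\delta+N^{-1/2})$ for every $N\geq1$. Take $N=\lceil\log(1/\delta)/(2\log3)\rceil$.
\end{proof}

\begin{remark}[The multioperator problem]
The optimal modulus is also attained for \eqref{prob}. Apply \eqref{e:rfb} on $\HH^n$ to the usual primal-dual reformulation
\[
A=A_1\times A_2^{-1}\times\dots\times A_n^{-1},\qquad B(x,w_2,\dots,w_n)=\Big(\sum_kB_kx+\sum_jC_jx+\sum_{i\geq2}w_i,\ -x,\dots,-x\Big).
\]
Each $J_{\gamma A_i^{-1}}$ costs one resolvent of $A_i$, and the resulting method satisfies Assumption~\ref{a:glm}.
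\end{remark}

\begin{remark}[The extragradient algorithm]
For $A_1=0$, Algorithm~\ref{alg:tseng} is the extragradient algorithm. Write $z^t,v^t$ for its evaluation points and $B=B_1$. By \cite[Corollary~2.3]{ULG},
\[
(1-\gamma^2\ell_1^2)\sum_{t\geq N}\|Bz^t-Bv^t\|^2\le\|Bz^N\|^2\le C/N
\]
for starting points within distance $1$ of a zero. Together with \eqref{e:tseng}, this gives $\sup_t\|\hat z^t\|\le C^N\delta+C/\sqrt N$. The modulus of the extragradient algorithm for equations is therefore exactly of order $1/\sqrt{\log(1/\delta)}$. By Theorem~\ref{t:nomod}, adding the resolvent of a linear operator destroys it.
\end{remark}

\begin{remark}[Scope]
Constant coefficients are essential in Theorem~\ref{t:lower}. Methods with vanishing regularization can converge to the projection of the starting point onto the solution set, and regularization tuned to a target accuracy also gives stability \cite{ZYKH}. The proof of Theorem~\ref{t:lower} uses an infinite-dimensional space. We do not know the optimal modulus in a fixed finite dimension.
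\end{remark}

\end{document}
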